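\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}

\title{On the iteration complexity of fast greedy block Kaczmarz methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy block Kaczmarz methods work on all equations whose residual is at least a given fraction of the largest one. We study how many iterations they need on well-conditioned systems of $m$ independent equations when this fraction may be chosen freely in $[\theta,1]$ at every step. The worst-case count per halving of the residual is shown to be
\[
m^{1-(\log m)^{-\Theta(1/\log(1/\theta))}}
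\]
over a range of $\theta$ that contains the whole transition. For constant $\theta$, no choice of the parameters, even in hindsight, gives fewer than $m^{1-o(1)}$ iterations. For $\theta=(\log m)^{-a}$, an explicit deterministic rule needs only $m^{1-2^{-1/a}+o(1)}$ iterations of the unchanged pseudoinverse-free step, while a constant parameter needs order $m/(\log m)^{2a}$.
\end{abstract}

\section{Introduction}\label{sec1}
Let $A\in\mathbb R^{m\times n}$ have nonzero rows $A^{(1)},\dots,A^{(m)}$, and suppose that the linear system
\begin{equation}\label{eq:system}
Ax=b
\end{equation}
is consistent. The Kaczmarz method \cite{K37} solves it by projecting onto one equation at a time. The equation can be picked at random \cite{SV09} or according to its residual \cite{MS54,NSLSKV16,BW18}. Block methods \cite{E80,NT14,N19} treat several equations in one iteration.

Greedy block methods combine these two ideas. With $r_k=b-Ax_k$, $p\ge1$ and a greedy parameter $\eta_k\in(0,1]$, they select the block
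\begin{equation}\label{eq:block}
\tau_k=\Bigl\{i:\ \frac{|r_k^{(i)}|^p}{\|A^{(i)}\|_p^p}\ge\eta_k\max_j\frac{|r_k^{(j)}|^p}{\|A^{(j)}\|_p^p}\Bigr\}.
\end{equation}
The greedy block Kaczmarz (GBK) method of Niu and Zheng \cite{NZ20} projects exactly onto the equations in $\tau_k$. Chen and Huang \cite{CH22} avoided the pseudoinverse by the averaged step
\begin{equation}\label{eq:step}
x_{k+1}=x_k+\alpha_kA^T\xi_k,\qquad \alpha_k=\frac{\|\xi_k\|_2^2}{\|A^T\xi_k\|_2^2},
\end{equation}
where $\xi_k$ equals $r_k$ on $\tau_k$ and vanishes elsewhere. They used $p=2$ and a particular $\eta_k\in[1/2,1]$. The fast greedy block Kaczmarz (FGBK) method of Xiao, Yin and Zheng \cite{XYZ22} is \eqref{eq:block}--\eqref{eq:step} with any $p$ and a constant parameter, which is tuned by experiment. Selection relative to the maximum is also used in stagewise weak pursuits \cite{BD09} and in adaptive finite elements \cite{DKS16}.

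The purpose of a block is to save iterations, and the savings reported in \cite{XYZ22} are large: Gaussian systems with 5000 rows are solved in fewer than 100 steps. The estimates in \cite{NZ20,CH22,XYZ22}, however, concern a single step and depend on the unknown block $\tau_k$. As a priori bounds they grow linearly in $m$, like those for single-row methods. Sharper estimates for residual-based sampling \cite{HM21,C26} depend in a similar way on the shape of the residual. Tight worst-case results are available for the cyclic method \cite{YD26} and for unrestricted matrix-vector algorithms \cite{DEM26}, but they do not cover \eqref{eq:block}. As $\eta_k\to0$, the step \eqref{eq:step} becomes a gradient step. Its rate then depends only on the condition number, but the selection is no longer greedy. This leads to the question of how greedy the method can remain while needing far fewer than $m$ iterations, and of how $\eta_k$ should then be chosen.

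To state the question precisely, fix $p\ge1$ and $\kappa>1$. Consider the systems with $m$ linearly independent rows of equal $p$-norm and $\sigma_{\max}^2(A)\le\kappa\sigma_{\min}^2(A)$. (All test matrices in \cite{XYZ22} have independent rows.) Let $T(m,\kappa,\theta)$ be the least integer $T$ such that, for every such system and every $x_0$, \emph{some} sequence $\eta_k\in[\theta^p,1]$ in \eqref{eq:block}--\eqref{eq:step} halves the residual norm within $T$ iterations. The restriction on $\eta_k$ says that every selected residual is at least $\theta$ times the largest one. In this work we prove that
\begin{equation}\label{eq:law}
m^{1-(\log m)^{-c/\log(1/\theta)}}\ \le\ T(m,\kappa,\theta)\ \le\ C\,m^{1-(\log m)^{-5/\log(1/\theta)}}
\end{equation}
for large $m$ and $\exp(-(\log m)^{1/3})\le\theta\le1/9$, where $c,C>0$ depend only on $\kappa$. Thus the passage from almost linear to subpolynomial complexity takes place exactly when $1/\theta$ is polylogarithmic in $m$. A constant parameter has worst-case complexity of order $\theta^2m$, so it needs a polynomially small $\theta$ to save any power of $m$.

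The upper bound is attained by a deterministic rule that looks only at the residual. It extends to overdetermined systems whose large row submatrices are well conditioned. The lower bound holds for matrices with nearly orthonormal rows and for all parameter sequences at once, so it applies to each of the methods in \cite{NZ20,CH22,XYZ22}. We know of no earlier a priori bound below the order $\theta^2m$ for this class of systems, and of no earlier lower bound that allows arbitrary parameters.

Section \ref{sec2} presents the parameter rule and its convergence theory. Section \ref{sec3} proves the lower bound and deduces \eqref{eq:law}. Section \ref{sec4} gives two exactly solvable examples, and Section \ref{sec5} concludes.

\section{The FGBK method with multilevel thresholds}\label{sec2}
In this section we rewrite \eqref{eq:block} in terms of thresholds, describe a rule for choosing them, and bound the number of iterations. Norms without a subscript are Euclidean or spectral, and logarithms are natural.

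Let $\kappa\ge1$ and $1\le s\le m$ be such that
\begin{equation}\label{eq:hyp}
\begin{aligned}
\kappa\|Ax\|^2&\ge\|A\|^2\|x\|^2&&\text{for all }x\in\operatorname{range}(A^T),\\
\kappa\|A^Ty\|^2&\ge\|A\|^2\|y\|^2&&\text{for all $y$ with at most $s$ nonzero entries.}
\end{aligned}
\end{equation}
If the rows are independent, we may take $s=m$ and $\kappa=\sigma_{\max}^2(A)/\sigma_{\min}^2(A)$. Put
\[
d_i=\frac{\|A^{(i)}\|_p}{\min_j\|A^{(j)}\|_p}\ge1,\qquad m_p=\sum_{i=1}^m d_i^2,\qquad M(r)=\max_i\frac{|r^{(i)}|}{d_i}.
\]
For rows of equal $p$-norm, $m_p=m$. For $t>0$, let $r[t]$ be obtained from $r$ by setting to zero the entries with $|r^{(i)}|<td_i$. A \emph{step with threshold} $t\le M(r_k)$ is the update \eqref{eq:step} with $\xi_k=r_k[t]$. It is the FGBK step with $\eta_k=(t/M(r_k))^p$. We call $\|\xi_k\|^2$ the \emph{weight} of the step. The weight is at least $t^2$.

A step with a low threshold $t$ is useful when $\|r[t]\|$ is large, but it is allowed only when $M(r)\le t/\theta$. A few large residuals can therefore hide many moderate ones, and every step can create new large residuals. Our rule removes them in $J$ stages, with increasing thresholds and rapidly decreasing tolerances.

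Choose $\beta\in(2,3]$, $g>1$, $\varepsilon\in(0,1)$ and an integer $J\ge2$, and set
\[
D=\frac{2\beta\kappa}{\beta-2},\qquad q=\frac{(\beta-2)^2s}{64\kappa},\qquad \nu=(1-\varepsilon)\log g .
\]
Note that $q\le m$. Given a threshold $t$ and a tolerance $Q$, define
\begin{equation}\label{eq:levels}
t_j=g\beta^{j-1}t,\qquad Q_j=\frac{Q}{4DJ}\exp(-\nu\varepsilon^{-j}),\qquad j=1,\dots,J.
\end{equation}
The method is given in Algorithm \ref{alg}, where $r$ always denotes the current residual. The rule needs no products with $A$ or $A^T$ beyond those of FGBK.

\begin{algorithm}[!htbp]
\caption{The FGBK method with multilevel thresholds}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, $p$, $\kappa$, $s$ and the parameters $\beta,g,\varepsilon,J$
\While{$r\ne0$}
  \State $t\gets\|r\|/\sqrt{8m_p}$; \ \Call{Reduce}{$t,qt^2$}\label{line:top}
\EndWhile
\Statex
\Procedure{Reduce}{$t,Q$}
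  \While{$\|r[t]\|^2>Q$}\label{line:round}
    \For{$j=1,\dots,J-1$}
      \State \Call{Reduce}{$t_j,Q_j$}, with $t_j,Q_j$ from \eqref{eq:levels}
    \EndFor
    \While{$M(r)>t_J$}
      \State take a step with threshold $M(r)$\label{line:peak}
    \EndWhile
    \If{$\|r[t]\|^2>Q$}
      \State take a step with threshold $t$\label{line:own}
    \EndIf
  \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

Multiplying $A$ and $b$ by a common factor does not change the iterates, so in the analysis we assume $\|A\|=1$. Let $x_0\in\operatorname{range}(A^T)$ and $x_*=A^\dagger b$. Since $\xi_k^TA(x_*-x_k)=\|\xi_k\|^2>0$, each step is well defined, $\alpha_k\ge1$, and
\begin{equation}\label{eq:pyth}
\|x_{k+1}-x_*\|^2=\|x_k-x_*\|^2-\alpha_k\|\xi_k\|^2,
\end{equation}
as in \cite{CH22,XYZ22}. Together with \eqref{eq:hyp} this gives
\begin{equation}\label{eq:total}
\sum_{l\ge k}\|\xi_l\|^2\le\|x_k-x_*\|^2\le\kappa\|r_k\|^2 .
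\end{equation}

The next lemma localizes \eqref{eq:total}: steps with thresholds above $2\lambda$ cannot draw on the part of the residual below $\lambda$. It is a form of the classical Fej\'er inequality for relaxation methods \cite{MS54}. The small entries play the role of the noise in the analysis of Motzkin's method by Haddock and Needell \cite{HN19}.

\begin{lemma}\label{lem:budget}
Suppose that the current residual $r$ satisfies $\|r[\lambda]\|^2\le Q\le q\lambda^2$. Then any finite sequence of consecutive steps that starts from $r$ and uses thresholds at least $\beta\lambda$ has total weight at most $DQ$.
\end{lemma}

\begin{proof}
Let $x$ be the current iterate. Put $y=\sum_k\alpha_k\xi_k$ and $E=\sum_k\alpha_k\|\xi_k\|^2$, with the sums taken over these steps. The total weight is at most $E$. By \eqref{eq:pyth},
\[
E=\|x_*-x\|^2-\|x_*-x-A^Ty\|^2=2y^Tr-\|A^Ty\|^2 .
\]
Every nonzero entry of $\xi_k$ satisfies $|\xi_k^{(i)}|\ge\beta\lambda d_i$, so
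\[
\|y\|_1\le\sum_i d_i|y^{(i)}|\le\frac{E}{\beta\lambda}.
\]
Splitting $r$ into $r-r[\lambda]$ and $r[\lambda]$, we obtain $y^Tr\le E/\beta+\sqrt Q\,\|y\|$.

Let $y'$ keep the $s$ largest entries of $y$ in modulus. The other entries have modulus at most $\|y\|_1/s$, so $\|y-y'\|\le\|y\|_1/\sqrt s$. By \eqref{eq:hyp},
\[
\|y\|\le\sqrt\kappa\,\|A^Ty'\|+\|y-y'\|\le\sqrt\kappa\,\|A^Ty\|+2\sqrt{\kappa/s}\,\|y\|_1 .
\]
Combining these relations and using $\sqrt Q/\lambda\le\sqrt q$ gives
\[
E\le\frac{2E}{\beta}+\frac4\beta\sqrt{\frac{\kappa q}{s}}\,E+2\sqrt{\kappa Q}\,\|A^Ty\|-\|A^Ty\|^2
\le\frac{2E}{\beta}+\frac{\beta-2}{2\beta}E+\kappa Q .
\]
Hence $E\le DQ$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let \eqref{eq:system} be consistent, let \eqref{eq:hyp} hold, and let $x_0\in\operatorname{range}(A^T)$. Suppose that $\theta>0$ and
\begin{equation}\label{eq:cond}
\theta g\beta^{J-1}\le1,\qquad \nu\ge\varepsilon\log(4DJ),\qquad \nu\ge\varepsilon^J\log m .
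\end{equation}
Then every step of Algorithm \ref{alg} is an FGBK step with $\eta_k\in[\theta^p,1]$. Each call in line \ref{line:top} reduces $\|r\|$ by a factor of at least two and takes at most
\[
N_0=17\,\kappa\,m_p\,q^{-\varepsilon}
\]
steps. Consequently,
\[
\|x_k-x_*\|\le\sqrt\kappa\;2^{-\lfloor k/N_0\rfloor}\,\|x_0-x_*\|,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
In line \ref{line:peak} we have $\eta_k=1$. In line \ref{line:own} we have $r[t]\ne0$ and $M(r)\le t_J\le t/\theta$, so $\theta M(r)\le t\le M(r)$. This proves the first assertion.

All steps taken during a call \textsc{Reduce}$(t,Q)$, including its recursive calls, have thresholds at least $t$. By \eqref{eq:total} there are finitely many of them. Call one execution of the loop in line \ref{line:round} a \emph{round}. Every round except possibly the last ends with a step in line \ref{line:own}. Moreover, $t$ grows by a factor of at least $g$ at each level of the recursion, and a call with $t>\|x_0-x_*\|$ returns at once. Thus every call terminates and has finite recursion depth. On return, $\|r[t]\|^2\le Q$.

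We claim that a call with $Q\le qt^2$ which takes $N$ steps of total weight $W$ satisfies
\begin{equation}\label{eq:price}
N\le\pi(t,Q)\Bigl(W+\frac Q2\Bigr),\qquad\text{where}\quad \pi(t,Q)=\frac{2}{t^2}\Bigl(\frac{Q}{t^2}\Bigr)^{-\varepsilon}.
\end{equation}
We use induction on the depth of the recursion below the call. The claim is trivial if there is no round. If $Q\le t^2$, it follows from $N\le W/t^2$. So let $Q>t^2$, and write $\pi=\pi(t,Q)$ and $\pi_j=\pi(t_j,Q_j)$. Then $\pi Q\ge2$ and $Q_j\le qt_j^2$. The second condition in \eqref{eq:cond} gives
\[
\frac{\pi_j}{\pi}=\Bigl(\frac{t}{t_j}\Bigr)^{2(1-\varepsilon)}\Bigl(\frac Q{Q_j}\Bigr)^{\varepsilon}
\le e^{-2\nu}(4DJ)^\varepsilon\exp(\nu\varepsilon^{1-j})\le\exp(\nu\varepsilon^{1-j}-\nu).
\]
Therefore
\begin{equation}\label{eq:ratio}
\pi_1\le\pi,\qquad \pi_jQ_{j-1}\le\frac{\pi Q}{4DJ}\quad(j\ge2).
\end{equation}

Consider one round, and let $W_1$ be the total weight of its first recursive call. By the induction hypothesis and \eqref{eq:ratio}, that call takes at most
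\[
\pi_1(W_1+Q_1/2)\le\pi W_1+\frac{\pi Q}{2J}
\]
steps. For $2\le j\le J-1$, the $j$th call starts with $\|r[t_{j-1}]\|^2\le Q_{j-1}$ and uses thresholds at least $\beta t_{j-1}$. Its total weight is at most $DQ_{j-1}$ by Lemma \ref{lem:budget}. Hence it takes at most
\[
\pi_j(DQ_{j-1}+Q_j/2)\le2D\pi_jQ_{j-1}\le\frac{\pi Q}{2J}
\]
steps. In the same way, the steps of this round in line \ref{line:peak} have total weight at most $DQ_{J-1}$. By the third condition in \eqref{eq:cond} and $Q/t^2\le m$, their number is at most
\[
\frac{DQ_{J-1}}{t^2}=\frac{Q}{4Jt^2}\exp(-\nu\varepsilon^{1-J})\le\frac{Q}{4Jt^2}\,m^{-\varepsilon}\le\frac{\pi Q}{2J}.
\]
Adding these $J$ bounds, we see that the round takes at most $\pi W_1+\pi Q/2$ steps before line \ref{line:own}.

Suppose that the call itself takes $N'$ steps in line \ref{line:own}. Each of them has weight greater than $Q$, and there are at most $N'+1$ rounds. Since $1\le\pi Q/2$,
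\[
N\le\pi\sum_{\rm rounds}W_1+(N'+1)\frac{\pi Q}2+N'
\le\pi\Bigl(\sum_{\rm rounds}W_1+N'Q+\frac Q2\Bigr)\le\pi\Bigl(W+\frac Q2\Bigr).
\]
This proves \eqref{eq:price}.

Finally, consider a call in line \ref{line:top} with initial residual $r$ and final residual $r'$. Here $Q=qt^2\le m_pt^2=\|r\|^2/8$, so $\|r'\|^2\le Q+m_pt^2\le\|r\|^2/4$. By \eqref{eq:total} and \eqref{eq:price}, the call takes at most
\[
\frac{16\,m_p\,q^{-\varepsilon}}{\|r\|^2}\Bigl(\kappa\|r\|^2+\frac{\|r\|^2}{16}\Bigr)\le N_0
\]
steps. The error bound follows because the error is nonincreasing and $\|r_k\|\le\|x_k-x_*\|\le\sqrt\kappa\,\|r_k\|$.
\end{proof}

For fixed $\beta$, the bound is $N_0=O(m^{1-\varepsilon})$ whenever $\kappa$, $m/s$ and $m_p/m$ are bounded. This includes the class that defines $T(m,\kappa,\theta)$, where an arbitrary $x_0$ is reduced to $x_0=0$ by a translation. By the standard singular value and restricted isometry estimates \cite{CT05}, it also includes, with high probability, Gaussian matrices of any fixed aspect ratio $m/n\ne1$, for all consistent right-hand sides at once. The attainable values of $\varepsilon$ are computed in the proof of Theorem \ref{thm:main}.

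\begin{remark}\label{rem:gbk}
For independent rows, Theorem \ref{thm:upper} also holds for GBK steps if $\beta^{j-1}$ in \eqref{eq:levels} and $\beta^{J-1}$ in \eqref{eq:cond} are replaced by the same powers of $\beta\sqrt\kappa$. Indeed, let $A^Ty_k$ be the exact projection step, with $y_k$ supported on $\tau_k$. It decreases the squared error by $E_k=\|A^Ty_k\|^2\ge\|\xi_k\|^2$. If its threshold is at least $\beta\sqrt\kappa\,\lambda$, then
$\sum_id_i|y_k^{(i)}|\le\|\xi_k\|\|y_k\|/(\beta\sqrt\kappa\,\lambda)\le E_k/(\beta\lambda)$.
So \eqref{eq:total} and Lemma \ref{lem:budget} carry over, and the rest of the proof is unchanged.
\end{remark}

\section{A lower bound for all greedy parameters}\label{sec3}
In this section we construct a single system on which every admissible sequence of parameters is slow. At least half of its rows have residual $1$ and are orthogonal to all other rows. The remaining rows keep the largest residual above $1/\theta$ for a long time, whatever thresholds are used. During that time the first group cannot be selected.

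Fix $0<\delta\le1/3$ and $0<\theta\le1$. Put
\[
\omega=\delta/4,\qquad \gamma=(1+\omega/2)^{1/2},
\]
and let $J$ now denote the least integer with $\theta\gamma^J>1$.

We work with the Gram matrix $G=AA^T$. A \emph{gadget} is a pair $(G,v)$, where $G$ is symmetric with unit diagonal, $\|G-I\|\le\delta$, and $v$ is a vector of matching length. Its \emph{size} is the number of rows of $G$ plus $\|v\|^2$. A \emph{run} is a sequence $r_{k+1}=r_k-Gy_k$ of the following kind. At step $k$, a positive threshold $t_k\ge\theta\|r_k\|_\infty$ and a function $\varphi_k:[1-\delta,1+\delta]\to[1/2,3/2]$ are chosen arbitrarily. The \emph{selected} set is $\tau=\{i:|r_k^{(i)}|\ge t_k\}$, which may be empty. The vector $y_k$ vanishes outside $\tau$, and
\[
(y_k)_\tau=\varphi_k(G_{\tau\tau})(r_k)_\tau .
\]
For rows of equal $p$-norm and $\eta_k\ge\theta^p$, the FGBK residuals form a run with the constant functions $\varphi_k=\alpha_k\in[3/4,3/2]$. The GBK residuals form a run with $\varphi_k(z)=1/z$.

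Runs are preserved when the residuals and thresholds are multiplied by a common positive factor. We use two further facts.
\begin{itemize}
\item[(R1)] The quantity $r_k^TG^{-1}r_k$ is nonincreasing. Indeed, it changes by $-2y_k^Tr_k+y_k^TGy_k$, and $2\varphi_k(z)-z\varphi_k(z)^2\ge0$ on $[1-\delta,1+\delta]$.
\item[(R2)] Let $F$ be a set of rows. Suppose that, during some time interval, no row $j\notin F$ with $G_{Fj}\ne0$ is selected. Then the restriction to $F$ is a run for $G_{FF}$ on that interval, with the same thresholds. This holds because $G_{F,\tau\setminus F}=0$, so that $G_{\tau\tau}$ is block diagonal, and because restriction does not increase the maximum norm.
\end{itemize}

We say that a gadget has \emph{property} $P(j,T)$ if every run from $r_0=v$ satisfies
\[
\|r_k\|_\infty\ge\gamma^j\qquad\text{whenever } 0\le k\le T\text{ and }t_0,\dots,t_{k-1}>1 .
\]
At level $J$ the condition on the thresholds is automatic, since $\|r_k\|_\infty\ge\gamma^J$ forces $t_k>1$. By induction on $k$,
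\begin{equation}\label{eq:protect}
P(J,T)\text{ implies that every run from $zv$, $z>0$, has }t_0,\dots,t_T>z .
\end{equation}

The following lemma raises the level by one. A chain of blocks holds unused copies of two gadgets. The first gadget supplies a large residual. A threshold low enough to destroy it also selects the next block of the chain, and this loads a fresh copy. The second gadget acts as a timer, which prevents the chain from being used up quickly.

\begin{lemma}\label{lem:compose}
Let $T\ge1$ and $K\ge2$ be integers, and let $\rho>0$ and $\delta/2\le\mu\le\delta-\rho$. Suppose that $(G',v')$ has property $P(j,T)$ and size $S'$, that $(G'',v'')$ has property $P(J,\lfloor T/K\rfloor)$ and size $S''$, and that $\|G'-I\|,\|G''-I\|\le\mu$. Then there is a gadget $(G,v)$ with property $P(j+1,T)$, with $\|G-I\|\le\mu+\rho$, and of size at most
\[
C_\delta\,\rho^{-2}K(S'+S''),
\]
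where $C_\delta\ge1$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of integer powers of $\gamma$ in $[1/2,2\gamma^2]$. For every $y\in[1/2,2]$ there is $z\in Z$ with $yz\in[\gamma,\gamma^2]$. Let $(H,u)$ be the direct sum of the gadgets $(G',zv')$, $z\in Z$, and $(G'',4v'')$. Its size $S$ is at most $16|Z|(S'+S'')$. Put $L=\lceil S/\rho^2\rceil$.

The new gadget consists of blocks $B_1,\dots,B_K$ of $L$ rows each and of sets $F_0,\dots,F_{K-1}$, each carrying a copy of $H$. Up to symmetry, the nonzero parts of $G$ are
\[
G_{B_iB_i}=I,\qquad G_{F_iF_i}=H,
\]
and, for $1\le i\le K-1$,
\[
G_{B_iB_{i+1}}=-\omega I,\qquad G_{F_iB_i}=-\frac1L\,u\one^T .
\]
The vector $v$ equals $1+\omega$ on $B_1$, $1$ on the other blocks, $u$ on $F_0$, and $0$ on the other sets $F_i$.

Without the parts $G_{F_iB_i}$, the matrix $G-I$ has norm at most $\max(2\omega,\mu)=\mu$. Those parts join disjoint pairs of sets and have norm $\|u\|/\sqrt L\le\rho$. Hence $\|G-I\|\le\mu+\rho$. The size is at most $3KL+KS\le7KS/\rho^2$, as required.

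Consider at most $T$ steps of a run from $v$, all with thresholds greater than $1$. We show by induction on the number of steps that the following holds for some $i$ with $0\le i\le K-1$, where $\zeta_0=1$.
\begin{quote}
The blocks $B_1,\dots,B_i$ have been selected exactly once, each as a whole, at different steps and in this order. The coefficient used on every row of $B_l$ was a number $\zeta_l\in[1/2,2]$ with $1/2\le\zeta_l/(1+\omega\zeta_{l-1})\le3/2$. No row of $B_l$ or $F_l$ with $l>i$ has been selected.
\end{quote}
Initially this is true with $i=0$. Assume that it has been true up to the present time. Then the residual equals
\[
h=1+\omega\zeta_i\in[\gamma^2,7/6]
\]
on $B_{i+1}$, equals $1$ on the later blocks, and vanishes on $F_l$ for $l>i$.

For $1\le l\le i$, the residual on $F_l$ became $\zeta_lu$ when $B_l$ was selected. By (R2) it has followed a run for $H$ since then. The same is true of $F_0$ from the start. The present residual on $F_l$ is $\zeta_lu-HY_l$, where $Y_l$ is the sum of all coefficient vectors used on $F_l$. Writing $\|u\|_{H^{-1}}^2=u^TH^{-1}u$, we obtain from (R1) and the triangle inequality that $\|HY_l\|_{H^{-1}}\le2\zeta_l\|u\|_{H^{-1}}$. Therefore
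\[
|u^TY_l|\le2\zeta_l\|u\|_{H^{-1}}^2\le6\|u\|^2\le6\rho^2L .
\]
For $1\le l\le i$, the residual on each row of $B_l$ is
\[
(1+\omega\zeta_{l-1}-\zeta_l)+\omega\zeta_{l+1}+u^TY_l/L,
\]
where the middle term is absent if $l=i$. Since $\omega\le1/12$ and $\rho\le1/6$, its modulus is at most $(1/2+\omega)+2\omega+6\rho^2<1$.

So $B_{i+1}$ is the only block that the next step can select. If it is selected, then no row coupled to it is selected, and its coefficient is $\zeta_{i+1}=\varphi_k(1)h\in[1/2,2]$. It remains to check that $i+1\le K-1$ in this case. For each $l\le i$, the copy of $G''$ in $F_l$ started from $4\zeta_lv''$, and $4\zeta_l\ge2$. By (R2) and \eqref{eq:protect}, the following $\lfloor T/K\rfloor+1$ steps had thresholds greater than $2$ and did not select $B_{l+1}$. Thus more than $(i+1)T/K$ steps precede the selection of $B_{i+1}$, which forces $i+1<K$. The induction is complete.

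Finally, consider any time in this part of the run, with the corresponding $i$. Since $F_i$ received the residual $\zeta_iu$, the block $B_{i+1}$ has not been selected. All thresholds in that period were therefore greater than $h\ge\gamma^2$. Choose $z\in Z$ with $\zeta_iz\in[\gamma,\gamma^2]$. The corresponding copy of $G'$ in $F_i$ started from $\zeta_izv'$ and has run for at most $T$ steps, with thresholds greater than $\zeta_iz$. By $P(j,T)$, it contains a residual of modulus at least $\zeta_iz\gamma^j\ge\gamma^{j+1}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\ge1$, $m\ge3$ and $\varepsilon\in(0,1)$, and let $\delta,\theta,J$ be as above. There is a system \eqref{eq:system} with $m$ rows of unit Euclidean norm and equal $p$-norm, and with $\|AA^T-I\|\le\delta$, that has the following property. Starting from $x_0=0$, and for every sequence $\eta_k\in[\theta^p,1]$, both FGBK and GBK need at least
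\[
m^{1-\varepsilon}\exp\bigl(-C'_\delta\,J\varepsilon^{-J}\log(2J\log m)\bigr)
\]
iterations to halve the residual norm. The constant $C'_\delta$ depends only on $\delta$.
\end{theorem}

\begin{proof}
Put $\rho=\delta/(2J(1+\log_2m))$ and $\Gamma=C_\delta\rho^{-2}$. Define $w_J=0$ and, for $j=J,\dots,1$,
\[
w_{j-1}=\frac{w_j+\log(8\Gamma)}{\varepsilon},\qquad K_j=\bigl\lceil(2\Gamma e^{w_j})^{(1-\varepsilon)/\varepsilon}\bigr\rceil\ge2 .
\]
Let $a_j=2\gamma^{2J}e^{w_0-w_j}$, which is increasing in $j$. These choices give
\begin{equation}\label{eq:aj}
4\Gamma K_j\le e^{w_{j-1}-w_j}=\frac{a_j}{a_{j-1}},\qquad
2\Gamma K_j^{-\varepsilon/(1-\varepsilon)}\le e^{-w_j}=\frac{a_j}{a_J}.
\end{equation}

For $0\le j\le J$ and $0\le T\le m$ we construct a gadget $\mathcal G(j,T)$ with property $P(j,T)$, by induction on $T$ and then on $j$. If $j=0$ or $T=0$, take a single row with $v=\gamma^j$. Its size is at most $a_0$. Otherwise, apply Lemma \ref{lem:compose} with $K=K_j$ to $\mathcal G(j-1,T)$ and $\mathcal G(J,\lfloor T/K_j\rfloor)$. For $T\ge1$, the applications of the lemma are nested to depth at most $j+J\lfloor\log_2T\rfloor\le\delta/(2\rho)$. The bound on $\|G-I\|$ starts at $\delta/2$ and grows by $\rho$ with each level of nesting. It therefore never exceeds $\delta$, and the lemma always applies.

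For $T\ge1$, the size of $\mathcal G(j,T)$ is at most $a_jT^{1/(1-\varepsilon)}$. This is clear for $j=0$. For $j\ge1$, by induction and \eqref{eq:aj}, the size is at most
\begin{align*}
&\Gamma K_j\Bigl(a_{j-1}T^{1/(1-\varepsilon)}+a_J(T/K_j)^{1/(1-\varepsilon)}+a_0\Bigr)\\
&\qquad\le\Bigl(2\Gamma K_ja_{j-1}+\Gamma K_j^{-\varepsilon/(1-\varepsilon)}a_J\Bigr)T^{1/(1-\varepsilon)}\le a_jT^{1/(1-\varepsilon)},
\end{align*}
where the term $a_0$ covers the case $\lfloor T/K_j\rfloor=0$.

Let $T=\lfloor(m/(2a_J))^{1-\varepsilon}\rfloor$. We construct a system on which at least $T+1$ iterations are needed. If $T=0$, take $G=I$ and $b=\one$. Otherwise $\mathcal G(J,T)$ has size at most $m/2$. Extend it to a gadget $(G,b)$ with $m$ rows by adding $m'\ge m/2$ uncoupled rows with residual $1$. By (R2) and \eqref{eq:protect}, none of the new rows is selected in the first $T$ steps of any run. Hence
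\[
\|r_k\|^2\ge m'\ge\|r_0\|^2/2\qquad(k\le T).
\]
Now $T+1\ge m^{1-\varepsilon}/(2a_J)$ and
\[
\log(2a_J)\le\log4+J+J\varepsilon^{-J}\log(8\Gamma),
\]
which gives the stated bound.

It remains to find $A$ with $AA^T=G$ and rows of equal $p$-norm. For $p=2$, take $A=G^{1/2}$. For $p\ne2$, take $A=[A_0,A_1]$ with $A_0=(G-I/2)^{1/2}$, where the rows of $A_1$ have disjoint supports and Euclidean norm $2^{-1/2}$. The $p$-norm of such a row can be any number in $[2^{-1/2},\infty)$ if $p<2$, and any number in $(0,2^{-1/2}]$ if $p>2$. In the second case, first replace $A_0$ by $R$ adjacent copies of $R^{-1/2}A_0$. This preserves $A_0A_0^T$, and the $p$-norms of its rows tend to zero as $R\to\infty$. In both cases $A_1$ can then be chosen to equalize the $p$-norms of the rows of $A$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} are governed by the same comparison between $\varepsilon^{-J}$ and $\log m$, with $J$ proportional to $\log(1/\theta)$. Together they give the main result.

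\begin{theorem}\label{thm:main}
Fix $p\ge1$ and $\kappa>1$, and write $T=T(m,\kappa,\theta)$. There are constants $c,C>0$, depending only on $\kappa$, such that the following statements hold as $m\to\infty$.
\begin{enumerate}
\item[(i)] For all large $m$, the upper bound in \eqref{eq:law} holds for $1/m\le\theta\le1/9$, and the lower bound holds for $\exp(-(\log m)^{1/3})\le\theta\le1/9$.
\item[(ii)] If $\theta=(\log m)^{-a}$ with fixed $a>0$, then
\[
m^{1-e^{-c/a}}\le T\le m^{1-2^{-1/a}+o(1)} .
\]
\item[(iii)] If $\theta$ is fixed and $\theta<2^{1-J}$ for an integer $J\ge2$, then
\[
m^{1-o(1)}\le T\le m\exp\bigl(-\Omega((\log m)^{1-1/J})\bigr).
\]
\item[(iv)] For any $\theta=\theta(m)\in(0,1]$,
\[
T=m^{1-o(1)}\iff\frac{\log(1/\theta)}{\log\log m}\to0,\qquad
T=m^{o(1)}\iff\frac{\log(1/\theta)}{\log\log m}\to\infty .
\]
\end{enumerate}
The upper bounds in (i)--(iii) are attained by Algorithm \ref{alg}.
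\end{theorem}

\begin{proof}
Write $\ell=\log m$ and $\Lambda=\log(1/\theta)$. Note that $T$ is nondecreasing in $\theta$. For fixed $\beta$, Theorem \ref{thm:upper} with $s=m_p=m$ gives $T=O(m^{1-\varepsilon})$ whenever \eqref{eq:cond} holds.

(i) For the upper bound take
\[
\beta=3,\qquad g=\theta^{-1/2},\qquad J=1+\Bigl\lfloor\frac{\Lambda}{2\log3}\Bigr\rfloor,\qquad\varepsilon=\ell^{-5/\Lambda}.
\]
The first condition in \eqref{eq:cond} holds. Since $\Lambda\ge2\log3$, we have $J-1\ge\Lambda/(4\log3)\ge\Lambda/5$, so $\varepsilon^J\ell\le\varepsilon$. The inequality $1-\varepsilon\ge\varepsilon\log(1/\varepsilon)$ gives $\nu\ge\frac52\varepsilon\log\ell$. As $4DJ\le24\kappa\ell$, the other two conditions hold for large $m$.

For the lower bound apply Theorem \ref{thm:lower} with $\delta=\min\{1/3,(\kappa-1)/(\kappa+1)\}$. The integer $J$ in that theorem is $O(\Lambda)=O(\ell^{1/3})$. Put $z=\ell^{-1/(8J)}$ and $\varepsilon=z^2$, so that $\varepsilon^{-J}=\ell^{1/4}$. Then
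\[
\log T\ge(1-z)\ell+z(1-z)\ell-O(\ell^{7/12}\log\ell).
\]
For large $m$ we have $z\ge\ell^{-1/8}$ and $1-z\ge1/(16J)$, and one of these two numbers is at least $1/2$. Thus $z(1-z)\ell=\Omega(\ell^{2/3})$, and $T\ge m^{1-z}$ for large $m$. Finally, $z\le\ell^{-c/\Lambda}$ for a suitable $c>0$.

(ii) The lower bound is a case of (i). For the upper bound fix $0<\varepsilon<2^{-1/a}$. Choose $\beta\in(2,3]$ and $a'\in(0,a)$ with $\varepsilon\le\beta^{-1/a'}$, and take $g=\ell^{a-a'}$ and $J=1+\lfloor a'\log\ell/\log\beta\rfloor$. Then $\theta g\beta^{J-1}\le1$ and $\varepsilon^J\ell\le1$. Moreover, $\nu$ is a positive multiple of $\log\ell$, while $\log(4DJ)=O(\log\log\ell)$. So \eqref{eq:cond} holds for large $m$. Now let $\varepsilon$ tend to $2^{-1/a}$.

(iii) The lower bound follows from (i) applied to $\min(\theta,1/9)$. For the upper bound fix $\beta\in(2,3]$ and $g>1$ with $\theta g\beta^{J-1}\le1$, and take $\varepsilon=(\log g/(2\ell))^{1/J}$. Then $\varepsilon\to0$, and $\nu\ge\frac12\log g=\varepsilon^J\ell$ for large $m$. Hence \eqref{eq:cond} holds.

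(iv) Every step has weight at least $\|r_k\|^2/m$, so $T\le4\kappa m$ by \eqref{eq:total}. Both exponents in (ii) lie strictly between $0$ and $1$. They tend to $1$ as $a\to0$ and to $0$ as $a\to\infty$. The two equivalences follow by comparing $\theta(m)$ with $(\log m)^{-a}$ along subsequences and using monotonicity in $\theta$.
\end{proof}

At the other end of the range, (i) and the inequality $1-e^{-z}\le z$ give $T=O((\log m)^{5/a})$ for $\theta=m^{-a}$ and every fixed $a\in(0,1]$.

\section{Examples}\label{sec4}
This section gives two systems on which the iterates can be written down exactly. The first shows that Theorem \ref{thm:upper} cannot be matched by a constant parameter fixed in advance. The second shows that the hypothesis on row submatrices in \eqref{eq:hyp} cannot be dropped. In both examples $p=2$ and the rows have unit norm.

For the first example, let $\eta_k=\theta^2$ for all $k$. Then $\|r_k\|^2\le(1+\theta^2m)\|\xi_k\|^2$, so by \eqref{eq:total} the residual is halved within $4\kappa(1+\theta^2m)$ iterations on every system. To see that this order is attained, let $0<\delta\le1/3$, $\omega=\delta/4$, $L=\lceil4/(\theta\delta)^2\rceil$ and $K=\lfloor m/(8L)\rfloor$, and assume $K\ge1$. Take blocks $B_1,\dots,B_K$ of $L$ rows each and single rows $f_0,\dots,f_K$. The remaining rows, of which there are at least $3m/4$, are uncoupled. The off-diagonal parts of $G=AA^T$ are
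\[
G_{B_iB_{i+1}}=-\omega I\quad(1\le i<K),\qquad G_{f_iB_i}=-\frac1{\theta L}\one^T\quad(1\le i\le K),
\]
so that $\|G-I\|\le\delta$. Let the initial residual be $1$ on $B_1$, $1/\theta$ on $f_0$, $0$ on the other $f_i$, and $1-\omega$ on all other rows.

By induction, the $i$th step, $i\le K$, has threshold $1$ and selects exactly $B_i$ and $f_{i-1}$. These rows are orthonormal, so the step size is $1$ and their residuals vanish. The residual becomes $1$ on $B_{i+1}$, $1/\theta$ on $f_i$, and $\omega+1/(\theta^2L)<1$ on $B_{i-1}$, whenever these blocks exist. The uncoupled rows carry more than half of $\|r_0\|^2$ and are not touched. So more than $K$ iterations are needed, and the worst case of a constant parameter has order $1+\theta^2m$.

The resulting worst-case counts, for independent rows and fixed $\kappa>1$, are compared in Table \ref{tab}.

\begin{table}[!htbp]
\centering
\caption{Worst-case number of iterations per halving of the residual.}\label{tab}
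\begin{tabular}{lll}
\hline
$\theta$ & constant parameter & best varying parameter\\ \hline
fixed & $\Theta(m)$ & $m^{1-o(1)}$\\
$1/\log m$ & $\Theta(m/\log^2m)$ & between $m^{\Omega(1)}$ and $m^{1/2+o(1)}$\\
$\exp(-(\log m)^{1/3})$ & $m^{1-o(1)}$ & $\exp(\Theta((\log m)^{2/3}\log\log m))$\\
$m^{-a}$, $0<a<1/2$ & $\Theta(m^{1-2a})$ & $O((\log m)^{5/a})$\\ \hline
\end{tabular}
\end{table}

For the second example, let $e_0,\dots,e_{m-2}$ be the unit vectors of $\mathbb R^{m-1}$, and assume $\theta^2(m-2)>2$. Put $u=(e_1+\dots+e_{m-2})/\sqrt{m-2}$, and define $\phi\in(0,\pi/4)$ by $\sin\phi=1/(\theta\sqrt{m-2})$. Take the rows
\[
e_1,\dots,e_{m-2},\qquad a_\pm=\cos\phi\;e_0\pm\sin\phi\;u .
\]
The eigenvalues of $A^TA$ lie in $[1,2]$. Let the error be a nonzero vector in the span of $e_0$ and $u$ that is orthogonal to $a_+$. Then the residual of $a_+$ vanishes, and the residual of $a_-$ is $2/\theta$ times as large in modulus as that of each $e_i$. Every $\eta_k\ge\theta^2$ therefore selects $a_-$ alone. The step exchanges the roles of $a_+$ and $a_-$, and it multiplies the norms of the error and of the residual by
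\[
\cos2\phi=1-\frac{2}{\theta^2(m-2)}.
\]
So for general overdetermined systems, a bound on the condition number alone allows no improvement on the order $\theta^2m$, however the parameters are chosen.

\section{Conclusions}\label{sec5}
For well-conditioned systems with independent rows, the greedy parameter of the FGBK method has a critical scale, and this scale is polylogarithmic in the number of equations. If the selected residuals must lie within a constant factor of the largest one, no tuning saves a power of $m$ in the worst case. If a large enough power of $\log m$ is allowed, multilevel thresholds reduce the iteration count to any prescribed positive power of $m$, without changing the averaged step.

The constants in the two sides of \eqref{eq:law} do not match. In particular, we do not know whether the exponent $1-2^{-1/a}$ in Theorem \ref{thm:main}(ii) is sharp as $\kappa\to\infty$. The bounds are asymptotic worst-case statements, and Algorithm \ref{alg} has not been tested numerically.

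\end{document}
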